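\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{property}{Property}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Reals}{\mathbf{R}}
\newcommand{\Ints}{\mathbf{Z}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Order- and Duplicate-Insensitive Least Squares\\ in Networks of Unknown Size\\ Takes Nearly Cubically Many Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minima of exponential random variables let anonymous nodes approximate a sum of positive numbers without any bound on the size of the network. A minimum ignores the order and the repetition of messages, and for a single sum this robustness costs almost nothing in message length. We ask what it costs when the terms depend on a parameter, as in a least-squares problem with $d$ unknowns.

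Ordinary addition summarizes such a problem exactly in $O(d^2)$ numbers. We show that a single order- and duplicate-insensitive statistic needs $\Omega(d^3/\log^{14} d)$ bits in expectation to estimate the residual sum of squares within a factor of $d$, if it must succeed with probability $2/3$ on networks of every size. The bound allows arbitrary encodings and shared randomness. It is attained on $d^{O(\log d)}$ nodes holding integers of $O(\log^2 d)$ bits. On such inputs it is matched, up to powers of $\log d$, by a pruned version of the exponential minimum algorithm that estimates the whole objective to any fixed relative accuracy, with unrestricted local computation.
\end{abstract}

\section{Introduction}

In a network without identities or central control, a piece of information may reach a node many times and along many routes. A standard remedy is to aggregate with an operation that is associative, commutative and idempotent. The resulting statistic is called {\em order- and duplicate-insensitive} (ODI) \cite{ngsa}. It can be computed by any mechanism that spreads information, and all nodes end with the same value.

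Mosk-Aoyama and Shah \cite{ms} compute separable functions, which are sums of positive local terms, in this way. Their algorithm COMP has each node draw exponential variables whose rate is its own term, and it estimates the sum from the minima of these variables. The nodes need no bound on the size of the network. For fixed accuracy and confidence, a constant number of minima replaces one sum.

One of their motivating examples is the averaging of sensor measurements. The next task of this kind is to fit a linear model. Node $i$ holds features $w_i$ in $d$ dimensions and a response $y_i$, and the objective
\[
f(\theta)=\sum_{i=1}^n (y_i-w_i\cdot\theta)^2
\]
is separable for each $\theta$. The nodes do not know in advance which $\theta$ will matter. Estimating the coefficients of $f$ one at a time does not give relative accuracy in $f$, because they nearly cancel at a good fit. Still, there are only $O(d^2)$ coefficients, and the scalar case suggests that some ODI statistic of about that size should suffice.

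We show that none does. For integer data of $O(\log^2 d)$ bits, and for statistics that are correct on networks of every size, the length needed on networks of $d^{O(\log d)}$ nodes is $d^3$ bits, up to powers of $\log d$. The lower bound holds even if the only output required is a rough estimate of the number $\min_\theta f(\theta)$.

\subsection{Related work}

ODI statistics for counts and sums go back to Flajolet and Martin \cite{fm} and Cohen \cite{cohen}, and were brought to networks in \cite{clkb,ngsa,ms}. Cohen's multi-objective samples \cite{multi} serve many weight functions at once with one random number per item. Our algorithm applies this idea to COMP, and its size is bounded through total sensitivity, as in \cite{ls}. We include it mainly to show that the lower bound is nearly tight.

Without the ODI requirement, least squares has small summaries. A weighted set of $O(d)$ rows preserves $f$ within a constant factor \cite{bss}, and streaming regression takes about $d^2$ words at fixed accuracy \cite{cw}. We know of no earlier bound showing that an ODI statistic needs substantially more bits. Such a bound cannot be obtained by counting the rows that influence the statistic, since a general statistic need not store those rows.

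Cohen, Nelson, Sarl\'os, Singhal and Stemmer \cite{attack} study arbitrary union-composable sketches in order to attack them with adaptive queries. They use the fact that a small sketch of a large random set is unchanged by most further items. A version of this fact is the base case of our induction. Our theorem, however, assumes accuracy only on inputs fixed in advance.

The induction rests on a lemma about random hyperplane sections of a small subset of the discrete cube. Klartag and Regev \cite{kr} proved that a random equator preserves the measure $e^{-t}$ of a subset of the sphere within a constant factor, except with probability $O(e^{-cd/t})$. We need only a nonempty section, but we need it for almost $d$ hyperplanes at once, with a failure probability that is almost exponentially small in $d$. We derive this from the forbidden intersection theorem of Frankl and R\"odl \cite{fr}. Weakly correlated copies, which we use along the way, also appear in the study of inner products on large rectangles in \cite{cr}.

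\subsection{Organization}

Section \ref{sec:prelim} gives the model and the two theorems. Section \ref{sec:comp} proves the upper bound. Section \ref{sec:sections} proves the lemma on hyperplane sections, and Section \ref{sec:lower} uses it to prove the lower bound. Section \ref{sec:appl} gives consequences, and Section \ref{sec:conc} lists what remains open.

\section{Preliminaries and Results}
\label{sec:prelim}

The network has nodes $V=\{1,\dots,n\}$, and this numbering is not available to them. Node $i$ holds a row $a_i=(w_i,y_i)\in\Ints^{d}\times\Ints$ whose entries have absolute value at most $M$, where $M\ge2$. The residual sum of squares is $\RSS=\min_{\theta\in\Reals^d}f(\theta)$.

\begin{definition}
An {\em ODI scheme} consists of a set of finite binary strings, an associative, commutative and idempotent operation $\vee$ on this set, a randomized encoder from rows to strings, and a decoder. Every node applies the encoder to its row, with independent private randomness, and obtains a message $z_i$. The statistic of $S\subseteq V$ is $Z(S)=\bigvee_{i\in S}z_i$. The output is the decoder applied to $Z(V)$. All parts of the scheme may depend on $d$, on $M$, and on a shared random seed $\sigma$, but not on $n$.
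\end{definition}

We write $z\preceq z'$ if $z\vee z'=z'$. This is a partial order in which $z\vee z'$ is the least upper bound of $z$ and $z'$.

\noindent{\bf Goal.} We seek a scheme that estimates $f$, or at least $\RSS$, and for which the expected length of $Z(V)$ is small.

Any ODI scheme can be run on top of an information spreading algorithm whose contacts are independent of the messages. A node transmits its current string and joins to it every string that it receives. Each transmission is then $Z(S)$ for some $S$, and all nodes hold $Z(V)$ when spreading is complete. For example, the gossip algorithm of \cite{ms} with a doubly stochastic matrix $P$ of conductance $\Phi(P)$ completes in time $O((\log n+\log\delta^{-1})/\Phi(P))$ with probability $1-\delta$. The length of the statistic is the link capacity that such a computation uses.

\subsection{Our contribution}

The upper bound uses the same fact as COMP.

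\begin{property}
\label{p1}
If $E_1,\dots,E_n$ are independent exponential variables of rate $1$ and $g_1,\dots,g_n\ge0$, then $\min_i E_i/g_i$ is exponential with rate $\sum_i g_i$.
\end{property}

\begin{theorem}
\label{thm:upper}
For $\epsilon,\delta\in(0,1/2)$ there is an ODI scheme, without shared randomness, with the following properties for every $n$ and every input. With probability at least $1-\delta$, it estimates $f(\theta)$ within a factor $1\pm\epsilon$ for all $\theta$ simultaneously, and hence it estimates $\RSS$ within the same factor. The expected length of its statistic is
\[
O\big(rd\,(d\log M+\log r+\log\log(n+2))\big),
\qquad r=\Theta\big(\epsilon^{-2}(d\log(d/\epsilon)+\log\delta^{-1})\big).
\]
\end{theorem}

We make no claim about the local running time of this scheme. Our main result is the following lower bound.

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $d$, with $M=\lceil\exp(40\ln^2d)\rceil$. Suppose that for every $n$ and every input, an ODI scheme outputs a number in $[\RSS,\,d\cdot\RSS]$ with probability at least $2/3$. Then on some input with $n\le M$ nodes, the expected length of its statistic is at least
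\[
c\,d^3/\ln^{14}d .
\]
\end{theorem}

\begin{note}
Theorem \ref{thm:lower} measures length only on networks with at most $M$ nodes, but its proof uses correctness on much larger networks. COMP and the scheme of Theorem \ref{thm:upper} are correct for every $n$. The theorem does not cover schemes designed for a known bound on $n$. It also does not cover protocols with several adaptive phases, or protocols whose state depends on the order of the messages.
\end{note}

\noindent{\bf A comparison.} Take $n\le M=d^{O(\log d)}$ and fix $\epsilon$ and $\delta$. The sum $\sum_i a_ia_i^T$ determines $f$ exactly and occupies $O(d^2\log^2d)$ bits. Addition is associative and commutative, but it is not idempotent. Theorem \ref{thm:upper} gains idempotence with $O(d^3\log^3d)$ bits, and Theorem \ref{thm:lower} shows that the extra factor of about $d$ is necessary.

\section{Function Computation}
\label{sec:comp}

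For $v\in\Reals^{d+1}$ let $q(v)=\sum_i(a_i\cdot v)^2$, so that $f(\theta)=q(-\theta,1)$. We compute the minima of COMP for all $v$ with the same exponential variables. We then estimate $q(v)$ from the median of the minima, which allows most of the variables to be discarded.

Let $r\ge3$ be odd. For a finite set $K$ of triples $(a,\ell,\tilde E)$, with $a$ a row, $1\le\ell\le r$ and $\tilde E>0$, put
\[
W^K_\ell(v)=\min_{(a,\ell,\tilde E)\in K}\frac{\tilde E}{(a\cdot v)^2},
\qquad
T^K(v)=\mathrm{median}\big(W_1^K(v),\dots,W_r^K(v)\big).
\]
An empty minimum, or a division by zero, gives $\infty$. Let $\Pi(K)$ consist of the triples in $K$ for which some $v$ has $a\cdot v\ne0$ and $\tilde E\le T^K(v)(a\cdot v)^2$. The algorithm is shown in Fig. \ref{fig:alg}.

\begin{figure}[htbp]
\hrulefill

\noindent{\bf Algorithm PRUNE}
\begin{enumerate}
\item Node $i$ draws independent exponential variables $E_{i1},\dots,E_{ir}$ of rate $1$. It rounds each one up to an integer power $\tilde E_{i\ell}$ of $1+\epsilon/10$.
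\item Its message is $\Pi(\{(a_i,\ell,\tilde E_{i\ell}):1\le\ell\le r\})$.
\item Messages are combined by $K\vee K'=\Pi(K\cup K')$.
\item From the final set $K$, the estimate of $q(v)$ is $(\ln2)/T^K(v)$.
\end{enumerate}
\hrulefill
\caption{An ODI scheme for least squares.}
\label{fig:alg}
\end{figure}

\begin{lemma}
\label{lem:odi}
PRUNE is an ODI scheme. If $K$ is the set of all triples drawn by the nodes, then the final statistic is $\Pi(K)$, and $T^{\Pi(K)}=T^K$.
\end{lemma}

\begin{IEEEproof}
Let $K$ be any set of triples, and let $\Pi(K)\subseteq K'\subseteq K$. Every finite minimum $W_\ell^K(v)\le T^K(v)$ is attained in $\Pi(K)$. Hence $T^{K'}=T^K$, and therefore $\Pi(K')=\Pi(K)$.

Adding triples can only lower $T$, so $\Pi(K_1\cup K_2)\subseteq\Pi(K_1)\cup K_2\subseteq K_1\cup K_2$. It follows that $\Pi(\Pi(K_1)\cup K_2)=\Pi(K_1\cup K_2)$. This identity gives the claims, with $\vee$ acting on the sets fixed by $\Pi$.
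\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:upper}}

The case in which all rows vanish is trivial. Otherwise, restrict to the span of the rows, of dimension $d'\le d+1$, and change coordinates in the analysis so that $\sum_ia_ia_i^T=I$. Then $\sum_i|a_i|^2=d'$. By homogeneity it suffices to treat unit vectors $v$, for which $q(v)=1$.

Put $\eta=\epsilon/(20d')$, and take an $\eta$-net of the unit sphere with at most $(3/\eta)^{d'}$ points. For a net point $v_0$ define
\[
g_i^\pm=\max\{0,\,(a_i\cdot v_0)^2\pm2\eta|a_i|^2\}.
\]
Both sums $\sum_ig_i^\pm$ lie within $\epsilon/10$ of $1$. Moreover, $g_i^-\le(a_i\cdot v)^2\le g_i^+$ for every unit $v$ within distance $\eta$ of $v_0$. Let $T^\pm$ be the median over $\ell$ of $\min_iE_{i\ell}/g_i^\pm$. For these $v$,
\[
T^+\le T^K(v)\le(1+\epsilon/10)T^- .
\]
By Property \ref{p1} and Hoeffding's inequality, $T^\pm$ is within a factor $1\pm\epsilon/10$ of $(\ln2)/\sum_ig_i^\pm$, except with probability $2e^{-\Omega(\epsilon^2r)}$. A union bound over the net proves the accuracy claim for the stated $r$. We may also assume that the net has at most $e^r$ points.

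To bound the size, let $T_\ell^*$ be the largest value of $T^-$ over the net when the $\ell$th minimum is replaced by $\infty$. If $T_\ell^*>\tau$, then at some net point at least $(r-1)/2$ of the other minima exceed $\tau$. Their rates are at least $1/2$, so
\[
\Pr(T_\ell^*>\tau)\le e^r2^re^{-\tau(r-1)/4}.
\]
Thus $E[T_\ell^*]=O(1)$. The triple drawn by node $i$ for index $\ell$ is retained only if $E_{i\ell}\le2T_\ell^*|a_i|^2$. Since $T_\ell^*$ is independent of $E_{i\ell}$, this has probability $O(|a_i|^2)$. The expected number of retained triples is therefore $O(rd)$.

A triple with $|\ln E_{i\ell}|\le2\ln(nr)$ takes $O(d\log M+\log r+\log\log(n+2))$ bits. Since $\Pr(|\ln E_{i\ell}|>\tau)\le2e^{-\tau}$, all other triples together contribute $O(d\log M)$ bits in expectation. This completes the proof of Theorem \ref{thm:upper}.

\section{Hyperplane Sections}
\label{sec:sections}

From now on $d$ is a sufficiently large multiple of $4$. Let $\Omega\subset\{\pm1\}^d$ be the set of vectors with an even number of entries equal to $-1$. Then
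\begin{equation}
w\cdot x\equiv0\pmod4\qquad\text{for all }w,x\in\Omega.
\label{mod4}
\end{equation}
We write $\mu$ for the uniform law on $\Omega$, and $\gamma$ for the uniform law on a full cube $\{\pm1\}^p$. The goal of this section is the following lemma.

\begin{lemma}
\label{lem:many}
There is a constant $c_0>0$ such that, for $t=c_0d/\ln^2d$ and $k\le t/\ln d$, the following holds. Let $B\subseteq\Omega$ have $\mu(B)\ge e^{-2t}$, and let $w_1,\dots,w_k$ be independent with law $\mu$. Then, with probability at least $1-e^{-2t}$, some $x\in B$ is orthogonal to all of $w_1,\dots,w_k$.
\end{lemma}

We use five known facts. Here $D$ denotes relative entropy, and all entropies are in nats. For the first three, see \cite{blm}.

\begin{enumerate}
\item[(F1)] For laws $P,P'$ and an event $\mathcal E$, we have $P(\mathcal E)\ln(1/P'(\mathcal E))\le D(P\|P')+\ln2$.
\item[(F2)] If $A\subseteq\{\pm1\}^p$ and $\gamma(A)\ge e^{-\alpha}$, then the Hamming distance to $A$ satisfies $\gamma(\dist(\cdot,A)>\sqrt{\alpha p/2}+h)\le e^{-2h^2/p}$ for $h\ge0$.
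\item[(F3)] If $\nu$ is a law on $\{\pm1\}^d$ and $\nu'$ is its marginal on a uniformly random set of $p$ coordinates, then $E[D(\nu'\|\gamma)]\le(p/d)D(\nu\|\gamma)$. This is Han's inequality.
\item[(F4)] Let $|\rho|\le1$. Flipping each coordinate independently with probability $(1-\rho)/2$ multiplies the relative entropy of any law with respect to $\gamma$ by at most $\rho^2$ \cite{ag}.
\item[(F5)] There is $c_*>0$ such that, for large $p$ and every integer $l\in[p/8,3p/8]$, any two families $\mathcal F,\mathcal G$ of subsets of a $p$-element set with $|\mathcal F||\mathcal G|>4^pe^{-c_*p}$ contain sets $F\in\mathcal F$ and $G\in\mathcal G$ with $|F\cap G|=l$ \cite[Theorem 1.4]{fr}.
\end{enumerate}

\subsection{One block of coordinates}

We will steer an inner product toward zero on blocks of decreasing length, and make it exactly zero on the last block. The next two lemmas provide these steps.

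\begin{lemma}
\label{lem:coarse}
Let $\alpha\ge1$ and $R=100\sqrt{\alpha p}$, and let $|\tau|\le3R\le p$. Let $A\subseteq\{\pm1\}^p$ have $\gamma(A)\ge e^{-\alpha}$, and let $\nu$ be a law on $\{\pm1\}^p$ with $D(\nu\|\gamma)\le p/1000$. Then some $w\in A$ satisfies
\[
\nu\{x:|\tau+w\cdot x|\le R\}\ge e^{-C_1\alpha},\qquad C_1=2\cdot10^5 .
\]
\end{lemma}

\begin{IEEEproof}
Put $\rho=-\tau/p$, so that $\rho^2p\le9\cdot10^4\alpha$. Draw $x$ from $\nu$, obtain $x'$ from $x$ by the flips in (F4), and let $w$ be a point of $A$ nearest to $x'$, with ties broken by a fixed rule.

The variable $x'\cdot x$ has mean $-\tau$ and variance at most $p$. Hence $|\tau+x'\cdot x|\le R/2$ except with probability $4\cdot10^{-4}$. By (F2) with $h=R/5$, the points at distance more than $R/4$ from $A$ have $\gamma$-measure at most $e^{-800\alpha}$. By (F4), the law of $x'$ has relative entropy at most $90\alpha$. So (F1) gives $\Pr(\dist(x',A)>R/4)\le91/800$. Since $|w\cdot x-x'\cdot x|\le2\,\dist(x',A)$, the event $|\tau+w\cdot x|\le R$ has probability at least $1/2$.

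The mutual information satisfies $I(x;w)\le I(x;x')\le\rho^2p$. Apply (F1) to the joint law of $(x,w)$ and the product of its marginals. Under the product law, the same event has probability at least $\exp(-2\rho^2p-2\ln2)\ge e^{-C_1\alpha}$. Some value of $w$ attains this average.
\end{IEEEproof}

\begin{lemma}
\label{lem:exact}
There is a constant $c_2>0$ such that the following holds for large $p$. Let $A,A'\subseteq\{\pm1\}^p$ each have $\gamma$-measure at least $e^{-c_2p}$. Let $\tau$ be an integer with $|\tau|\le p/10$, and suppose that $4$ divides $\tau+w\cdot x$ for all $w\in A$ and $x\in A'$. Then $\tau+w\cdot x=0$ for some such pair.
\end{lemma}

\begin{IEEEproof}
Identify a vector with the set of its negative entries. Sets whose size differs from $p/2$ by more than $p/20$ have measure at most $2e^{-p/200}$. For small $c_2$, we can therefore pass to subfamilies of $A$ and $A'$, each of measure at least $e^{-c_2p}/(2p+2)$, whose members have fixed sizes $p_1$ and $p_2$ within $p/20$ of $p/2$.

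On these subfamilies, $w\cdot x=p-2p_1-2p_2+4|F\cap G|$. The number $l=(2p_1+2p_2-p-\tau)/4$ is an integer by hypothesis, and $|l-p/4|\le3p/40$. For small $c_2$, (F5) gives a pair with $|F\cap G|=l$.
\end{IEEEproof}

\subsection{One hyperplane}

In the next lemma, the fraction of $B$ that survives depends on the measure of $A$ but not on that of $B$. This is what allows the lemma to be applied many times in succession.

\begin{lemma}
\label{lem:one}
There are constants $c_3,C_3>0$ with the following property. Let $\ln d\le\alpha\le c_3d/\ln d$, and let $A,B\subseteq\Omega$ have $\mu(A)\ge e^{-\alpha}$ and $\mu(B)\ge e^{-c_3d/\ln d}$. Then some $w\in A$ satisfies
\[
\mu(B\cap w^\perp)\ge e^{-C_3\alpha\ln d}\mu(B).
\]
\end{lemma}

\begin{IEEEproof}
Put $c'=\frac12\min\{c_2,10^{-3}\}$ and $s=\lceil C\alpha\ln d\rceil$. We choose $C$ large, and then $c_3$ small. Let $J$ be the largest integer with $(2^J-1)s\le d$, so that $2\le J\le\log_2d$. Define block lengths $p_j=2^{J-j}s$ for $2\le j\le J$, and $p_1=d-p_2-\dots-p_J$. Then $p_J=s$ and $p_{j+1}\le p_j\le6p_{j+1}$.

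{\em Choosing the blocks.} Let $\nu$ be uniform on $B$, so that $D(\nu\|\gamma)\le2c_3d/\ln d$. Partition the coordinates at random into blocks of these lengths. Let $\nu_j$ be the marginal of $\nu$ on block $j$, and let $g_j$ be its density with respect to $\gamma$. The positive part of $\ln g_j$ has $\nu$-mean at most $D(\nu_j\|\gamma)+1$. By Markov's inequality and (F3),
\[
E\sum_{j=1}^J\nu\{g_j>e^{c'p_j}\}\le\frac{J}{c'}\left(\frac{2c_3}{\ln d}+\frac1s\right)\le\frac12 .
\]
Fix a partition for which the sum is at most $1/2$. Let $B_0$ be the set of $x\in B$ at which $g_j\le e^{c'p_j}$ for all $j$. Then $\nu(B_0)\ge1/2$, and we have the following property.
\begin{quote}
$(*)$ If $B'\subseteq B_0$ and $\nu(B')\ge e^{-c's}$, then the marginal on block $j$ of the uniform law on $B'$ has density at most $e^{2c'p_j}$.
\end{quote}

{\em Steering.} Put $R_j=100\sqrt{2\alpha p_j}$. Then $R_j\le3R_{j+1}$ and $3R_j\le p_j/10$. For $j=1,\dots,J-1$, we fix block $j$ of $w$ and choose $B_j\subseteq B_{j-1}$ so that three conditions hold.
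\begin{enumerate}
\item The set $A_j$ of ways to complete the first $j$ blocks of $w$ to an element of $A$ has $\gamma(A_j)\ge2^{-j}\gamma(A)\ge e^{-2\alpha}$.
\item The inner product of $w$ and $x$ on the first $j$ blocks takes one value $\tau_j$ for all $x\in B_j$, and $|\tau_j|\le R_j$.
\item $\nu(B_j)\ge\frac12e^{-(2C_1+2)\alpha j}$. This is at least $2e^{-c's}$ by the choice of $C$.
\end{enumerate}
Start with $A_0=A$ and $\tau_0=0$. At step $j$, consider the values of block $j$ whose set of completions has measure at least $\gamma(A_{j-1})/2$. They form a set of measure at least $\gamma(A_{j-1})/2\ge e^{-2\alpha}$. Apply Lemma \ref{lem:coarse} to this set, with $2\alpha$ in place of $\alpha$, with offset $\tau_{j-1}$, and with the marginal on block $j$ of the uniform law on $B_{j-1}$. Its entropy hypothesis holds by $(*)$.

We obtain a value for block $j$ such that the new partial inner product has absolute value at most $R_j$ on a fraction $e^{-2C_1\alpha}$ of $B_{j-1}$. Keeping the most frequent value loses a further factor of at most $2d+1\le e^{2\alpha}$. This defines $B_j$ and $\tau_j$.

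{\em The last block.} Let $B'$ be the set of $x\in B_{J-1}$ that are orthogonal to no completion of $w$ from $A_{J-1}$. Suppose that $\nu(B')\ge e^{-c's}$. By $(*)$, the projection of $B'$ on the last block has measure at least $e^{-c_2s}$. Also $\gamma(A_{J-1})\ge e^{-c_2s}$ and $|\tau_{J-1}|\le s/10$. The divisibility hypothesis of Lemma \ref{lem:exact} holds by (\ref{mod4}), and that lemma contradicts the definition of $B'$.

Hence $\nu(B_{J-1}\setminus B')\ge e^{-c's}$. There are at most $2^s$ completions, so one of them has $\nu(w^\perp)\ge2^{-s}e^{-c's}\ge e^{-s}$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:many}}

Call a $k$-tuple bad if no point of $B$ is orthogonal to all of its members. Suppose that the bad tuples have measure greater than $e^{-2t}$. We choose $w_1,w_2,\dots$ in turn. Let $\beta_i$ be the fraction of the completions of $(w_1,\dots,w_i)$ that are bad.

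At step $i$ there is an integer $j_i\ge0$ for which the set
\[
A_i=\{w_i:\beta_i\ge e^{j_i-1}\beta_{i-1}\}
\]
has measure at least $e^{-2j_i}/3$. Otherwise the mean of $\beta_i/\beta_{i-1}$, which equals $1$, would be at most $e^{-1}+\frac13\sum_{j\ge0}e^{-j}<1$. Choose $w_i\in A_i$ by Lemma \ref{lem:one}, applied with $\alpha_i=2j_i+\ln d$ to the set $B\cap w_1^\perp\cap\dots\cap w_{i-1}^\perp$.

We check that the lemma applies. Since $A_i$ is nonempty and $\beta_i\le1$, we have $j_1+\dots+j_i\le2t+i$. So $\alpha_1+\dots+\alpha_i\le4t+2k+k\ln d\le6t$. All the sections of $B$ therefore have measure at least $\exp(-2t-6C_3t\ln d)$. For small $c_0$, this is at least $e^{-c_3d/\ln d}$, and also $\alpha_i\le c_3d/\ln d$.

At the end $\beta_k>0$, so the chosen tuple is bad. But the last section of $B$ is nonempty. This contradiction proves Lemma \ref{lem:many}.

\section{The Lower Bound}
\label{sec:lower}

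Consider a large data set that is fitted well by $\theta$, and a new node whose residual at $\theta$ is $h$. We study the probability that the new node changes the statistic. Ignoring logarithms, we show that if the statistic has $b$ bits, then multiplying $h$ by $\sqrt d$ multiplies our bound on this probability by at most $b/d^2$. The contribution of the node to $f(\theta)$ is multiplied by $d$. If $b$ is much smaller than $d^3$, repeating the step produces a node that dominates $\RSS$ and usually leaves the statistic unchanged.

By setting at most three features to zero, we may assume that $4$ divides $d$ and that the approximation factor is at most $2d$. Let $b\ge1$ be an upper bound on the expected length of the statistic on all inputs with at most $M$ nodes. With $t$ as in Lemma \ref{lem:many}, define
\begin{gather*}
L=\lceil6\log_2d\rceil,\qquad \kappa=\lceil(L+2)\ln d\rceil,\qquad k=\lfloor t/(2\kappa)\rfloor,\\
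Q=\lceil\sqrt{d\kappa}\,\rceil,\qquad \lambda=\lfloor\sqrt{t/\kappa}/10\rfloor,\qquad n_1=\lceil\lambda^{2L}/d^2\rceil .
\end{gather*}
Then $4\lambda Q\le\sqrt{td}/2$, $dn_1\le e^\kappa$ and $d\lambda^L\le e^\kappa$. The residuals at level $j$, for $0\le j\le L$, are
\[
H_j=\{4i\lambda^j:i\in\Ints,\ |i|\le Q\}.
\]
Let $\Theta=\{1,\dots,\lceil e^{3\kappa}\rceil\}^d$. All rows used below have entries of absolute value at most $e^{4\kappa}\le M$.

The length bound enters through one inequality. Suppose that, given side information $Y$ that includes $\sigma$, the messages $z_1,\dots,z_m$ are independent. Suppose also that $m\le M$ and that the rows are independent of $\sigma$. Strings of length $l$ have a prefix-free encoding of length $2l+1$. Hence, for $Z=z_1\vee\dots\vee z_m$,
\begin{equation}
\sum_{i=1}^mI(z_i;Z\mid Y)\le H(Z\mid Y)\le3b .
\label{info}
\end{equation}

\subsection{Absorbed messages}

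Let $\xi$ be a list of $n_1$ independent triples $(w_i,h_i,\omega_i)$, where $w_i$ has law $\mu$, $h_i$ is uniform on $H_0$, and $\omega_i$ is private randomness for the encoder. For an integer vector $\theta$, the {\em noisy nodes} at $\theta$ have rows $(w_i,\theta\cdot w_i+h_i)$ and use the randomness $\omega_i$. An {\em exact message} at $\theta$ is a string that, given $\sigma$, is produced with positive probability by some row $(w,\theta\cdot w)$ with $w\in\Omega$.

Let $\mathcal I_\theta$ be the set of strings that are $\preceq$ the join of the messages of the noisy nodes with some finite collection of exact messages. This set is determined by $(\sigma,\xi,\theta)$. It contains every exact message, and it is closed under $\vee$ and downward under $\preceq$.

Let $U_j=U_j(\sigma,\xi,\theta)$ be the probability that a new node with row $(w,\theta\cdot w+h)$ produces a message outside $\mathcal I_\theta$, where $w$ has law $\mu$ and $h$ is uniform on $H_j$. In expectations involving $U_j$, the vector $\theta$ is uniform on $\Theta$, and $\sigma,\xi,\theta$ are independent.

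\begin{lemma}
\label{lem:base}
$E[U_0]\le3b/n_1$.
\end{lemma}

\begin{IEEEproof}
Fix $(\sigma,\theta)$. The messages $z_i$ of the noisy nodes are then independent and identically distributed. Let $Z$ be their join. The event $z_i\preceq Z$ has probability $1$ under the joint law of $(z_i,Z)$. Under the product of the marginals, it has probability at most $1-E_\xi[U_0]$. Thus $I(z_i;Z)\ge-\ln(1-E_\xi[U_0])\ge E_\xi[U_0]$. Average over $(\sigma,\theta)$ and apply (\ref{info}).
\end{IEEEproof}

\subsection{Heavy messages}

Fix a level $j<L$, put $s=\lambda^j$, and fix an integer $m$ with $k\le m\le e^\kappa$. A {\em $\phi$-node} has row $(w,\phi\cdot w)$, with $w$ of law $\mu$. Given $(\sigma,\xi,\phi)$, call $x\in\Omega$ {\em admissible} if the message of a $\phi$-node lies outside $\mathcal I_{\phi+sx}$ with probability at most $k/(10m)$. For a string $z$, let
\[
B(z)=\{x\in\Omega:x\text{ is admissible and }z\notin\mathcal I_{\phi+sx}\}.
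\]
Call $z$ {\em heavy} if $\mu(B(z))\ge e^{-t}$.

The next lemma shows that a fixed heavy string almost never lies below the join of $m$ random messages. Consequently, the join must spend about $k$ bits on each heavy message that it does include.

\begin{lemma}
\label{lem:heavy}
Let $Z$ be the join of the messages $z_1,\dots,z_m$ of $m$ independent $\phi$-nodes.
\begin{enumerate}
\item[(a)] For fixed $(\sigma,\xi,\phi)$ and a fixed heavy string $z$, we have $\Pr(z\preceq Z)\le3e^{-k}$.
\item[(b)] If $\phi$ is uniform on $\Theta$ and independent of $(\sigma,\xi)$, then the message of a $\phi$-node is heavy with probability at most $4b/(mk)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) For $x\in B(z)$ let $N(x)=\{i:z_i\notin\mathcal I_{\phi+sx}\}$. By admissibility,
\[
\Pr(|N(x)|>k)\le\binom mk\left(\frac{k}{10m}\right)^k\le e^{-k}.
\]
By Markov's inequality, except with probability $2e^{-k}$, at least half of the points of $B(z)$ have $|N(x)|\le k$. For a $k$-element set $S\subseteq\{1,\dots,m\}$, put
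\[
B_S=\{x\in B(z):N(x)\subseteq S\}.
\]
Outside the exceptional event, some $S$ has $\mu(B_S)\ge e^{-t}/(2m^k)\ge e^{-2t}$.

For fixed $S$, the set $B_S$ depends only on the nodes outside $S$. It is therefore independent of the features $w_i$ with $i\in S$. Apply Lemma \ref{lem:many} and take a union bound over $S$. Except with probability $m^ke^{-2t}\le e^{-k}$, every $S$ with $\mu(B_S)\ge e^{-2t}$ admits an $x\in B_S$ that is orthogonal to $w_i$ for all $i\in S$.

Thus, with probability at least $1-3e^{-k}$, there are such $S$ and $x$. Put $\theta=\phi+sx$. For $i\notin S$ we have $z_i\in\mathcal I_\theta$, because $x\in B_S$. For $i\in S$ we have $\phi\cdot w_i=\theta\cdot w_i$, so $z_i$ is almost surely an exact message at $\theta$. Hence $Z\in\mathcal I_\theta$. Since $z\notin\mathcal I_\theta$, we conclude that $z\not\preceq Z$.

(b) Fix $(\sigma,\xi,\phi)$, and let $\pi$ be the probability that $z_i$ is heavy. The event that $z_i$ is heavy and $z_i\preceq Z$ has probability $\pi$ under the joint law of $(z_i,Z)$. By (a), it has probability at most $3e^{-k}\pi$ under the product of the marginals. The data processing inequality gives
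\[
I(z_i;Z)\ge\pi\ln(e^k/3)+(1-\pi)\ln(1-\pi)\ge\pi(k-3).
\]
Averaging and applying (\ref{info}) gives $E[\pi]\le3b/(m(k-3))\le4b/(mk)$.
\end{IEEEproof}

\subsection{From one level to the next}

\begin{lemma}
\label{lem:step}
There is a constant $C_4\ge1$ such that, if $j<L$, $k\le m\le e^\kappa$ and $u\le k/(C_4m\sqrt\kappa)$, then
\[
E\big[U_{j+1}\mathbf 1\{U_j\le u\}\big]\le\frac{12b}{mk}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $h\in H_{j+1}$, and put $s=\lambda^j$ and $\tau=-h/s$. Then $4$ divides $\tau$, and $|\tau|\le\sqrt{td}/2$. For $w\in\Omega$, the slice
\[
X_w=\{x\in\{\pm1\}^d:w\cdot x=\tau\}
\]
is contained in $\Omega$. The standard lower bound on binomial coefficients gives
\begin{equation}
\mu(X_w)\ge e^{-\tau^2/d}/(d+1)\ge e^{-t/2}.
\label{slice}
\end{equation}

Draw $\sigma$, $\xi$, $\theta$ and $w$, and let $z$ be the message of a new node with row $(w,\theta\cdot w+h)$. Then draw $x$ uniformly from $X_w$, and set $\phi=\theta-sx$. The row of the new node equals $(w,\phi\cdot w)$. We bound the probability that $x\in B(z)$ from below and from above.

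{\em From below.} Condition on everything except $x$, and suppose that $U_j\le u$. A $\phi$-node with features $w'$ has residual $-s\,w'\cdot x$ at $\theta$. This residual lies in $H_j$ whenever $|w'\cdot x|\le4Q$. By Hoeffding's inequality, the probability that $|w'\cdot x|>4Q$ or $|w'\cdot w|>d/2$ is at most $4e^{-8\kappa}+4e^{-d/8}$.

Now fix $w'$ with $|w'\cdot w|\le d/2$. The vector $x$ is obtained from $w$ by flipping a uniformly random set of $(d-\tau)/2$ coordinates. So $w'\cdot x$ is a nonconstant affine function of a hypergeometric variable, with population $d$ and with both other parameters in $[d/4,3d/4]$. Each of its values has probability $O(d^{-1/2})$. Averaged over $x$, the probability that a $\phi$-node produces a message outside $\mathcal I_\theta$ is therefore at most
\[
O(d^{-1/2})(2Q+1)U_j+4e^{-8\kappa}+4e^{-d/8}\le\frac{k}{20m},
\]
provided $C_4$ is large. By Markov's inequality, $x$ is admissible for $\phi=\theta-sx$ with conditional probability at least $1/2$. Hence
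\begin{equation}
\Pr(x\in B(z))\ge\tfrac12\Pr(U_j\le u,\ z\notin\mathcal I_\theta).
\label{below}
\end{equation}

{\em From above.} Given $\sigma$, $\xi$, $w$, $x$ and the private randomness of the new node, $\phi$ is uniform on $\Theta-sx$. This law is within total variation distance $dse^{-3\kappa}\le e^{-2\kappa}$ of the uniform law on $\Theta$. At this cost, we may take $\phi$ to be uniform on $\Theta$ and independent of those variables.

Then $z$ is the message of a $\phi$-node, and $x$ is uniform on $X_w$ given $(\sigma,\xi,\phi,w,z)$. If $z$ is not heavy, then (\ref{slice}) shows that $x\in B(z)$ with conditional probability at most $e^{-t/2}$. By Lemma \ref{lem:heavy}(b),
\[
\Pr(x\in B(z))\le\frac{4b}{mk}+e^{-t/2}+e^{-2\kappa}\le\frac{6b}{mk}.
\]
Combine this with (\ref{below}), and average over $h\in H_{j+1}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:lower}}

We have $t=\Theta(d/\ln^2d)$, $\kappa=\Theta(\ln^2d)$ and $L=\Theta(\ln d)$. It therefore suffices to derive a contradiction from
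\begin{equation}
b\le\frac{k^2\lambda^2}{960\,C_4L\sqrt\kappa},
\label{small}
\end{equation}
whose right side is of order $d^3/\ln^{14}d$. Define
\[
u_j=\frac{60b}{n_1}\left(\frac{\lambda^2}{2}\right)^j,
\qquad
m_j=\left\lfloor\frac{k}{C_4u_j\sqrt\kappa}\right\rfloor .
\]
Since $1\le b\le d^3$, we have $1/n_1\le u_j\le60bd^22^{-L}\le60/d$ for $0\le j\le L$. Thus $k\le m_j\le dn_1\le e^\kappa$. For $j<L$, Lemma \ref{lem:step} and (\ref{small}) give
\[
E\big[U_{j+1}\mathbf 1\{U_j\le u_j\}\big]\le\frac{24C_4b\sqrt\kappa}{k^2}\,u_j\le\frac{u_{j+1}}{20L}.
\]
By Markov's inequality, $\Pr(U_j\le u_j,\ U_{j+1}>u_{j+1})\le1/(20L)$. Lemma \ref{lem:base} gives $\Pr(U_0>u_0)\le1/20$. Hence $U_L\le60/d$ with probability at least $0.9$. It follows that a new node with row $(w,\theta\cdot w+h)$, where $h$ is uniform on $H_L$, produces a message $z\in\mathcal I_\theta$ with probability at least $0.89$.

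Let $\mathcal X_N$ be the input that consists of the noisy nodes at $\theta$ and $N$ copies of the row $(w',\theta\cdot w')$ for every $w'\in\Omega$. Let $\mathcal X_N'$ be this input together with the new node. There are only countably many exact messages, and almost surely each of them is produced by some copy as $N\to\infty$. We can therefore fix $N\ge1$ so that the two inputs have the same statistic, and hence the same output, with probability at least $0.88$. Here any randomness of the decoder is regarded as part of $\sigma$.

Evaluating the objective at $\theta$ gives
\[
\RSS(\mathcal X_N)\le16Q^2n_1\le32Q^2\lambda^{2L}/d^2 .
\]
The input $\mathcal X_N'$ contains two rows with the same features whose responses differ by $h$, so $\RSS(\mathcal X_N')\ge h^2/2$. With probability at least $0.98$ we have $|h|\ge4Q\lambda^L/100$. In that case $\RSS(\mathcal X_N')>2d\cdot\RSS(\mathcal X_N)$ for large $d$.

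Thus, with probability at least $0.86$, the scheme fails on at least one of the two inputs. The rows of both inputs are independent of the shared and private randomness, so by hypothesis this probability is at most $2/3$. This contradiction completes the proof of Theorem \ref{thm:lower}.

\section{Applications}
\label{sec:appl}

In this section $M$ is as in Theorem \ref{thm:lower}. Schemes must succeed with probability $2/3$ for every $n$, and their length is measured on inputs with $n\le M$.

\subsection{Matrix-valued separable functions}

The Gram matrix $G=\sum_ia_ia_i^T$ is a separable function with positive semidefinite terms. The analogue of relative error is to ask for a matrix $\hat G$ such that $v^TGv\le v^T\hat Gv\le Kv^TGv$ for all $v$.

Minimizing over $v=(-\theta,1)$ turns such a matrix into an estimate of $\RSS$, so Theorem \ref{thm:lower} applies for all $K\le d$. Conversely, run PRUNE with $\epsilon=1/10$. Choose any positive semidefinite matrix whose quadratic form is approximated within a factor $1\pm\epsilon$ by the estimates, and multiply it by $11/9$. When PRUNE is accurate, $G$ itself is a possible choice, and every choice achieves $K=2$. So the optimal expected length is $d^3$ bits, up to powers of $\log d$, throughout the range $2\le K\le d$.

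\subsection{Summaries made of rows}

Suppose that the statistic is a set of input rows, each annotated with at most $d$ further bits, such as a weight and a random priority. Each element takes $O(d\log^2d)$ bits. By Theorem \ref{thm:lower}, a scheme of this kind that estimates $\RSS$ within a factor of $d$ must keep $\Omega(d^2/\log^{16}d)$ rows in expectation on some input. At fixed accuracy PRUNE keeps $O(d^2\log d)$ rows, while $O(d)$ suffice without the ODI requirement \cite{bss}. The bound in bits says more than this count. Replacing the rows by hashes, projections or any other encoding saves at most a polylogarithmic factor.

\section{Conclusions and Future Work}
\label{sec:conc}

For a single sum of positive terms, insensitivity to order and duplication costs little in message length. For least squares with $d$ unknowns and integer data of $O(\log^2d)$ bits, in a network whose size is not bounded in advance, it costs a factor of about $d$. Exponential minima, shared among all parameter values and pruned at the median, are optimal up to logarithmic factors at fixed accuracy.

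Three questions remain. First, does the cubic bound hold when the nodes know a polynomial bound on $n$? Our proof needs networks large enough to absorb every exact message, so it does not settle this. Second, what is the optimal dependence on $\epsilon$? Third, can an ODI statistic of nearly optimal length be merged in polynomial time?

\begin{thebibliography}{99}

\bibitem{ag}
R.~Ahlswede and P.~G\'acs.
\newblock Spreading of sets in product spaces and hypercontraction of the Markov operator.
\newblock {\em Annals of Probability}, 4(6):925--939, 1976.

\bibitem{bss}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
\newblock Twice-Ramanujan sparsifiers.
\newblock {\em SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

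\bibitem{cr}
A.~Chakrabarti and O.~Regev.
\newblock An optimal lower bound on the communication complexity of Gap-Hamming-Distance.
\newblock {\em SIAM Journal on Computing}, 41(5):1299--1317, 2012.

\bibitem{cw}
K.~L. Clarkson and D.~P. Woodruff.
\newblock Numerical linear algebra in the streaming model.
\newblock In {\em Proceedings of STOC}, 2009.

\bibitem{cohen}
E.~Cohen.
\newblock Size-estimation framework with applications to transitive closure and reachability.
\newblock {\em Journal of Computer and System Sciences}, 55(3):441--453, 1997.

\bibitem{multi}
E.~Cohen.
\newblock Multi-objective weighted sampling.
\newblock arXiv:1509.07445, 2015.

\bibitem{attack}
E.~Cohen, J.~Nelson, T.~Sarl\'os, M.~Singhal, and U.~Stemmer.
\newblock One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches.
\newblock arXiv:2411.06370. Preliminary version in {\em Proceedings of SODA}, 2026.

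\bibitem{clkb}
J.~Considine, F.~Li, G.~Kollios, and J.~Byers.
\newblock Approximate aggregation techniques for sensor databases.
\newblock In {\em Proceedings of ICDE}, pages 449--460, 2004.

\bibitem{fm}
P.~Flajolet and G.~N. Martin.
\newblock Probabilistic counting algorithms for data base applications.
\newblock {\em Journal of Computer and System Sciences}, 31(2):182--209, 1985.

\bibitem{fr}
P.~Frankl and V.~R\"odl.
\newblock Forbidden intersections.
\newblock {\em Transactions of the American Mathematical Society}, 300(1):259--286, 1987.

\bibitem{kr}
B.~Klartag and O.~Regev.
\newblock Quantum one-way communication is exponentially stronger than classical communication.
\newblock arXiv:1009.3640, 2010.

\bibitem{ls}
M.~Langberg and L.~J. Schulman.
\newblock Universal $\epsilon$-approximators for integrals.
\newblock In {\em Proceedings of SODA}, 2010.

\bibitem{ms}
D.~Mosk-Aoyama and D.~Shah.
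\newblock Fast distributed algorithms for computing separable functions.
\newblock {\em IEEE Transactions on Information Theory}, 54(7):2997--3007, 2008.

\bibitem{ngsa}
S.~Nath, P.~B. Gibbons, S.~Seshan, and Z.~R. Anderson.
\newblock Synopsis diffusion for robust aggregation in sensor networks.
\newblock In {\em Proceedings of SenSys}, pages 250--262, 2004.

\end{thebibliography}

\end{document}
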